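\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Gr}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\mv}{mv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Rational Matrix Problems with Gradients of Low Rank\\
Reduce to a Bounded Number of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
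\maketitle

\begin{abstract}
The spectral condition number of a least-squares solution has tight estimates
because every linear functional of the solution has a gradient of rank at most
$2$ with respect to the matrix $A$. This paper determines which rational
problems have gradients of bounded rank. If the rank is at most $\rho$, then for
generic $A$ the problem is solved exactly by a sequence of linear systems in
which $A$ and $A^t$ occur at most $C(\rho)$ times altogether. The bound is very
large, but it is independent of the dimensions and of the degree of the problem.
For polynomial problems, $O(\rho^6)$ matrix-vector products suffice. Conversely,
the rank never exceeds the number of occurrences. Thus a family of rational
problems has spectral and Frobenius condition numbers within a fixed factor, for
all weightings of the norms, if and only if it is built from linear systems that
use the matrix a bounded number of times.
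\end{abstract}

\section{Introduction}

\subsection{Purpose}

The solution $x$ and residual $r$ of a full rank least-squares problem satisfy
the augmented system
\begin{equation}\label{eq:aug}
\begin{bmatrix} I & A\\ A^t & 0\end{bmatrix}
\begin{bmatrix} r\\ x\end{bmatrix}
=\begin{bmatrix} b\\ 0\end{bmatrix}.
\end{equation}
\citet{Grcar2010a} expressed the spectral condition number of $x$ as a maximum
of nuclear norms of the matrices produced by the transposed Jacobian. Those
matrices have rank at most $2$, which fixes the condition number within a factor
$\sqrt2$. He offered this as a common method for several problems. The question
here is how far the method reaches.

The rank is small because $A$ occurs only twice in (\ref{eq:aug}). This paper
proves that, among problems with rational solution formulas, there is no other
source of low rank. Any such problem whose gradients have bounded rank can be
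rewritten as a sequence of augmented linear systems with a bounded number of
occurrences of the matrix. If the formula is a polynomial, then a bounded number
of matrix-vector products is enough. No representation of the formula is
assumed, and the bounds involve neither its degree nor the size of the matrix.

Section \ref{sec:cond} relates the rank to condition numbers. Section
\ref{sec:results} states the results and gives examples, and section
\ref{sec:deriv} derives them. Section \ref{sec:disc} treats algebraic problems
and examines the hypotheses. Two geometric lemmas are postponed to section
\ref{sec:geom}.

\subsection{Prior Work}

The first order analysis of least squares goes back to
\citet{GolubWilkinson1966}, and \citet{Bjorck1967} based it on (\ref{eq:aug}).
\citet{Malyshev2003} proved a lower bound that shows Bj\"orck's bound is tight.
\citet{Grcar2010a,Grcar2010b} derived both bounds, and their analogues for the
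residual, from matrices of rank $2$. Gradients of low rank also underlie the
formulas of \citet{BDGL2009} for components of the solution and of
\citet{BaboulinGratton2011} for total least squares. All this work passes from
the equations of a problem to its gradient. No converse appears to be known.

Every rational function can be obtained from some linear system with entries
affine in the variables, by the construction of \citet{Valiant1979}, but the
number of occurrences of $A$ then grows with the formula. The number of
matrix-vector products needed for particular tasks has been studied by
\citet{Sun2021} and \citet{Braverman2020}. The present theorems resemble the
bounds for decision trees in terms of certificates \citep{Blum1987}, and they
follow the same plan: each round of queries uncovers part of an unknown
certificate.

The proofs borrow several ideas from geometry. The linearity of the fibers of a
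degenerate gradient or Gauss map is classical \citep{GriffithsHarris1979}.
Varieties whose normal matrices have rank $1$ are the coisotropic varieties of
\citet{GKZ1994} and \citet{KohnMathews2021}. The reduction from vector to scalar
problems is the argument of \citet{Flanders1962}. The families of affine spaces
used below generalize the congruences of order one, for which see
\citet{Ran1986}. Section \ref{sec:geom} adapts the Noether--Fano inequality
\citep{IskovskikhManin1971} and the pigeonhole argument in the product theorem of
\citet{Faltings1991}.

\section{Condition numbers}\label{sec:cond}

\subsection{The rank of a problem}

A \emph{problem} is a vector valued function $f$ of an $m\times n$ matrix $A$.
It is rational or polynomial if its components are. Other data, such as $b$ in
(\ref{eq:aug}), are treated as coefficients. For a constant vector $y$ let
$G_y=\nabla(y^tf)$, the $m\times n$ matrix for which the derivative of $y^tf$ in
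the direction $E$ is $\langle G_y,E\rangle=\tr(G_y^tE)$. The \emph{rank of the
problem} is
\[
\rk f=\max_{A,\,y}\ \operatorname{rank}G_y(A),
\]
where $A$ ranges over the domain of $f$.

\subsection{Spectral and Frobenius norms}

Let $f$ be real and nonconstant. Given nonsingular weights $W_1,W_2,W_3$, measure
changes to the solution by $\|W_3\,\Delta f\|_2$ and changes to the data by
either $\|W_1\,\Delta A\,W_2\|_2$ or $\|W_1\,\Delta A\,W_2\|_{\rm F}$. Call the
resulting condition numbers $\chi_2$ and $\chi_{\rm F}$. The transpose formula
of \citet{Grcar2010a} gives
\[
\chi_2=\max_{\|y\|_2=1}\big\|W_1^{-t}\,G_{W_3^ty}\,W_2^{-t}\big\|_*\,,\qquad
\chi_{\rm F}=\max_{\|y\|_2=1}\big\|W_1^{-t}\,G_{W_3^ty}\,W_2^{-t}\big\|_{\rm F}\,,
\]
where $\|\cdot\|_*$ is the nuclear norm. Therefore
\begin{equation}\label{eq:ratio}
\chi_{\rm F}\le\chi_2\le\sqrt{\rk f}\ \chi_{\rm F}.
\end{equation}
No smaller factor is valid for all $A$ and all weights. Indeed, take $A$ and a
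unit vector $y$ for which $G_y$ has the largest rank, choose $W_1,W_2$ so that
the nonzero singular values of $W_1^{-t}G_yW_2^{-t}$ are equal, and let
$W_3\to yy^t$.

\section{Problems of low rank}\label{sec:results}

\subsection{Linear systems and their width}

Let $\F$ be a field of characteristic $0$ that contains the coefficients of $f$,
for example the real numbers. A \emph{linear system of width $w$} is a square
system
\begin{equation}\label{eq:system}
\cK(A)\,y=c,\qquad \cK(A)=K_0+\sum_{i=1}^wP_iA_iQ_i,\qquad A_i\in\{A,A^t\},
\end{equation}
that is nonsingular for generic $A$. The width is the number of products with
$A$ or $A^t$ needed to apply $\cK(A)$ to a vector. The vectors $A_iQ_iy$ are
regarded as part of the solution, since they can be made unknowns without
increasing the width. In particular, a matrix-vector product is a system of
width $1$.

A \emph{program} is a finite sequence of such systems. The coefficients
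$K_0,P_i,Q_i,c$ of each are rational functions, over $\F$, of the solutions of
the earlier ones. The program has no other access to $A$. Its width is the sum
of the widths of its systems. It \emph{evaluates} $f$ if $f(A)$ is a rational
function, over $\F$, of its solutions. This is an identity of rational functions,
so it holds for all $A$ outside a proper algebraic subset.

Let $\wid f$ be the least width of a program that evaluates $f$. Let $\mv f$ be
the least width when only matrix-vector products are allowed.

\subsection{The bounds}

There is a function $C$ such that every rational problem satisfies
\begin{equation}\label{eq:main}
\boxed{\ \rk f\le\wid f\le C(\rk f)\ }
\end{equation}
and every polynomial problem satisfies
\begin{equation}\label{eq:poly}
\boxed{\ \rk f\le\mv f\le72\,(2\rk f)^6\ }\,.
\end{equation}
These are proved as theorem \ref{thm:main}. They are uniform in $m$, $n$, the
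number of components of $f$, and the degree of $f$.

\subsection{Examples}

For least squares, $G_y=rv^t-Avx^t$ with $v=(A^tA)^{-1}y$. If $m>n\ge2$ and
$b\ne0$, then the rank is $2$, so (\ref{eq:aug}) has the least possible width.

A second fit, with weights that are arbitrary rational functions of the first
residual, is a program of width $4$. The degree of its solution can be as large
as desired. Likewise, $j$ steps of $x\leftarrow\phi(Ax)$ with a polynomial map
$\phi$ use $j$ products and have arbitrarily large degree. So a bound on the rank
implies no bound on the degree. This is the main difficulty in proving
(\ref{eq:main}) and (\ref{eq:poly}).

\section{Derivation of the bounds}\label{sec:deriv}

The plan is as follows. A problem of low rank is determined by the products of
$A$ and $A^t$ with a few vectors, but those vectors depend on $A$ and are not
known. A program of bounded width is constructed that finds one direction among
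them. Induction then finds the rest.

\subsection{Notation}\label{sec:notation}

Only finitely many coefficients are involved at any step. So $\F$ may be taken
finitely generated and embedded in $\C$, and varieties are studied through their
complex points. All pairings and orthogonal complements are bilinear. Let
$M=\C^{m\times n}$, and let $\cU\otimes\cV$ be the span of the matrices $uv^t$
with $u\in\cU$, $v\in\cV$.

\emph{Generic} means outside a proper algebraic subset. Suppose a constructible
condition on $A$ and on auxiliary parameters holds, for generic $A$, on a Zariski
dense set of parameters. Then it holds for generic pairs. The parameters used
below range over affine spaces or Grassmannians, so they can then be fixed over
$\F$ in such a way that the condition holds for generic $A$. This step is called
\emph{fixing the parameters}.

A \emph{pair} is a subspace $z=X\oplus U$ with $X\subset\C^n$ and $U\subset\C^m$.
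Its \emph{size} is $|z|=\dim X+\dim U$. The letters $X,U$ also denote basis
matrices. Put
\[
T_z=\{E:EX=0,\ E^tU=0\}=U^\perp\otimes X^\perp .
\]
The affine space $A+T_z$ is a \emph{leaf}. It consists of the matrices that share
the products $AX$ and $A^tU$ with $A$. Every matrix differs from an element of
$T_z$ by a matrix of rank at most $|z|$. The pair of a matrix $G$ is
$z_G=\col(G^t)\oplus\col(G)$. Two pairs \emph{meet} if their intersection is not
zero. For pairs of fixed dimensions, meeting is a closed condition.

\begin{lemma}[\scshape Detection]\label{lem:detect}
Let $z$ be a pair.
\begin{enumerate}
\item[(a)] If $G\perp T_z$, then $\operatorname{rank}G\le|z|$. If also $G\ne0$,
then $z_G$ meets $z$.
\item[(b)] Let a polynomial $h$ vanish identically on a leaf $L=A+T_z$ but not on
$L+D$. Then some derivative $\partial_D^jh$, $j\ge0$, vanishes on $L$ and has, at
generic points of $L$, a nonzero gradient orthogonal to $T_z$.
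\end{enumerate}
\end{lemma}

\begin{proof}
The condition $G\perp T_z$ says that $G\in U\otimes\C^n+\C^m\otimes X$, which
bounds the rank. Equivalently, $G$ maps to zero in $(\C^m/U)\otimes(\C^n/X)$. If
$z_G$ does not meet $z$, then this map preserves the rank of $G$. For (b), let
$j+1$ be the least order for which $\partial_D^{j+1}h$ is not identically zero on
$L$.
\end{proof}

It is sometimes necessary to compactify $M$. The graph $\Lambda=\{(x,Ax)\}$ is a
point of the Grassmannian $\Gr$ of $n$-dimensional subspaces of
$V=\C^n\oplus\C^m$, and its annihilator is $\Lambda^\perp=\{(-A^tr,r)\}$. Any
other such splitting of $V$ over $\F$ gives another \emph{chart} of matrices. A
pair at $A$ lifts to subspaces $\hat X\subset\Lambda$ and
$\hat U\subset\Lambda^\perp$. The closure of its leaf is the smaller Grassmannian
$\{\Lambda':\hat X\subset\Lambda'\subset\hat U^\perp\}$. A system
(\ref{eq:system}) says that $w$ unknown vectors lie in $\Lambda$ or
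$\Lambda^\perp$, subject to linear equations that do not involve $\Lambda$. Hence
pairs, leaves, programs and widths do not depend on the chart.

A \emph{form of degree $d$} is a homogeneous polynomial of degree $d$ in the
Pl\"ucker coordinates of $\Gr$. In a chart it is a linear combination of products
of $d$ minors of $A$, where the empty minor is $\ell=1$. Consequently
\begin{equation}\label{eq:degree}
\parbox{0.82\textwidth}{if a linear space $\cD$ consists of matrices of rank at
most $\tau$, then a form of degree $d$ and all its partial derivatives have
ordinary degree at most $\tau d$ on $A+\cD$.}
\end{equation}
The \emph{lines} of $\Gr$ through $A$ are the sets $A+\theta uv^t$, each completed
by one point at infinity. The following facts are standard; see
\citet[chp.~3]{GKZ1994}. Forms have unique factorization. Every hypersurface is
the zero set of one form, whose degree is the number of points of the
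hypersurface on a generic line. A generic line misses any given subvariety of
codimension at least $2$.

\subsection{Closed pairs}

Let $z(A)$ be a pair that depends rationally on $A$, over $\F$. Call $z$
\emph{closed} if, for generic $A$, it is constant on the leaf
$L(A)=A+T_{z(A)}$. It is enough that this hold near $A$. A sum of closed pairs is
closed. An \emph{invariant} of $z$ is a rational function over $\F$ that is
constant on generic leaves. Say that $z$ has \emph{degree at most $d$} if
$\hat X$ and $\hat U$ are generically spanned by vectors whose entries are forms
of degree at most $d$.

\begin{lemma}[\scshape Gradient pairs]\label{lem:closed}\
\begin{enumerate}
\item[(a)] Let a scalar function $\phi$ be holomorphic near $A$, with a gradient
$G$ of constant rank. Then $\phi$ and $G$ are constant near $A$ on the leaf of
$z_{G(A)}$ through $A$.
\item[(b)] If $\phi$ is a quotient of forms of degree $d$, then $z_{\nabla\phi}$
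is a closed pair of degree at most $2d$.
\item[(c)] The components of a rational problem $f$ are invariants of a closed
pair of size $2\rk f$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tangent space at $G$ to the manifold of matrices of the same rank is
$T_{z_G}^\perp$. So for $E\in T_{z_G}$ and any $F$, symmetry of the Hessian gives
$\langle\partial_EG,F\rangle=\langle\partial_FG,E\rangle=0$. Thus
$\partial_EG=0$. Extend a given $E$ to a holomorphic choice $E(G)\in T_{z_G}$.
Along a solution of $\dot A=E(G(A))$ the gradient is constant, so the solution is
a straight line. Along it $\phi$ is constant because $\langle G,E\rangle=0$. This
proves (a).

For (b), let $\phi=g_1/g_2$. Each $\xi\in\mathfrak{gl}(V)$ acts on forms as a
derivation that preserves degree. The functional
$\xi\mapsto g_2\,\xi g_1-g_1\,\xi g_2$ is therefore a matrix of forms of degree
$2d$. In the chart it is
$g_2^2\left[\begin{smallmatrix}-A^t\\ I\end{smallmatrix}\right]
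\nabla\phi\,[\,I\ \ A^t\,]$, whose columns span $\hat U$ and whose rows span
$\hat X$.

For (c), choose $y$ over $\F$ so that $G_y$ generically has rank $\rk f$, and let
$z=z_{G_y}$. For any $y'$ and small $\epsilon$, the matrix $G_y+\epsilon G_{y'}$
has the same rank as $G_y$. Hence $G_{y'}\perp T_z$, and $y'^tf$ is an invariant.
\end{proof}

\subsection{Programs and the induction step}\label{sec:induct}

The \emph{pair $s$ of a program} is spanned by the vectors $Q_iy$ that its
systems multiply by $A$ or $A^t$. Its size is at most the width. If $A'$ is near
a generic $A$ on the leaf of $s$, then the same vectors solve each successive
system at $A'$. So $s$ is closed and the solutions are invariants of $s$. Let
$\F_s$ be the field generated over $\F$ by their entries. The program
\emph{resolves} a closed pair $z$ if every invariant of $z$ lies in $\F_s$.

\begin{lemma}[\scshape Restriction]\label{lem:restrict}
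Suppose the pair $s$ of a program meets a closed pair $z$ for generic $A$. There
are a submatrix $W$ of $A$, whose entries are algebraically independent over
$\F_s$, and a closed pair $\bar z(W)$ over $\F_s$, with these properties. The size
of $\bar z$ is less than that of $z$, and its degree is no greater. Invariants of
$z$ are invariants of $\bar z$, and polynomials in $A$ are polynomials in $W$. A
program in $W$ over $\F_s$ can be appended to the given program at the cost of
its own width.
\end{lemma}

\begin{proof}
The leaf of $s$ is an affine space defined over $\F_s$. After rows and columns
are permuted, its points are parametrized by a trailing submatrix $W$; see
(\ref{eq:pi}) below. A polynomial relation over $\F_s$ that holds at generic $A$
holds throughout the leaf, because its coefficients are constant there. So the
entries of $W$ are algebraically independent, and $\F(A)=\F_s(W)$.

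Take $\bar z=(z+s)/s$. Its leaves are the intersections of the leaves of $z$ with
the leaf of $s$, so it is closed and retains the invariants of $z$. Its size is
$|z|-|z\cap s|$. Spanning vectors for $\bar z$ come from those for $z$ by
restricting forms to a smaller Grassmannian and applying a linear map over
$\F_s$. Neither operation raises the degree. Finally, a product with $W$ or $W^t$
is part of a product with $A$ or $A^t$.
\end{proof}

If $\min\{m,n\}$ is bounded, then that many products reveal $A$ and resolve every
pair. Such cases are set aside whenever they arise in an induction.

\subsection{Coordinates for the leaves}

Let $z$ be closed, with $\dim X=a$, $\dim U=b$ and $1\le k=a+b<\min\{m,n\}$.
Permute rows and columns so that
$X=\left[\begin{smallmatrix}I\\ X_2\end{smallmatrix}\right]$ and
$U=\left[\begin{smallmatrix}I\\ U_2\end{smallmatrix}\right]$, and translate $A$
so that $X_2,U_2$ are regular at $0$. Let $\Sigma$ be the space of matrices whose
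trailing $(m-b)\times(n-a)$ block is zero. On the open set
$\Sigma^\circ\subset\Sigma$ where $X_2,U_2$ are regular, define
\begin{equation}\label{eq:pi}
\pi(\sigma,W)=\sigma+
\begin{bmatrix}-U_2(\sigma)^t\\ I\end{bmatrix}W
\begin{bmatrix}-X_2(\sigma)& I\end{bmatrix}.
\end{equation}
For fixed $\sigma$ this parametrizes $L(\sigma)$ by its trailing block $W$. The
differential of $\pi$ is invertible at $W=0$. The identity of rational functions
that expresses closedness is regular at the origin, so it restricts to
$z(\pi(\sigma,W))=z(\sigma)$. Thus $\sigma$ is a rational function $\sigma(A)$ of
$A=\pi(\sigma,W)$, and $\pi$ is birational. The coordinates of $\sigma(A)$ in
$\Sigma$ are nonconstant invariants.

\begin{lemma}[\scshape Two leaves]\label{lem:two}
For $\sigma\in\Sigma^\circ$, the Jacobian determinant of $\pi$ at $(\sigma,W)$
equals $\det\cK_\sigma(A)$. Here $\cK_\sigma$ has width $k$, depends only on the
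trailing block $W$ of $A$, and satisfies $\cK_\sigma(0)=I$. The determinant
vanishes on $L(\sigma)\cap L(\sigma')$ for every $\sigma'\ne\sigma$ in
$\Sigma^\circ$.
\end{lemma}

\begin{proof}
The determinant is that of $\cK_\sigma=\partial\pi/\partial\sigma$, a map of
$\Sigma$ to itself. Its value at $\dot\sigma$ involves $W$ only through the $a$
columns of $W\dot X_2$ and the $b$ columns of $W^t\dot U_2$, so the width is $k$.

Suppose $\pi(\sigma,W)=\pi(\sigma',W)$ and the determinant is not zero at
$(\sigma,W)$. Then $\pi$ has a local holomorphic inverse with values near
$(\sigma,W)$, and it agrees with the rational inverse. It must therefore return
generic points near $(\sigma',W)$ to themselves. By continuity $\sigma'=\sigma$.
\end{proof}

The next lemma is the source of bounds that do not depend on the degree. It is
proved in section \ref{sec:mult}.

\begin{lemma}[\scshape High multiplicity]\label{lem:mult}
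Let $z$ be closed of size $k<\min\{m,n\}$. Let $g_1/g_2$ be a nonconstant
invariant, where $g_1,g_2$ are coprime forms of degree $d$. There is a subvariety
$B\subset\Gr$, irreducible over $\F$ and of codimension between $2$ and $k+1$,
such that
\begin{enumerate}
\item[(a)] $g_1$ and $g_2$ have multiplicity at least $d/(2k)$ at every point of
$B$;
\item[(b)] a generic line in the closure of a generic leaf meets any prescribed
dense open subset of $B$.
\end{enumerate}
\end{lemma}

\subsection{Polynomial problems}

\begin{lemma}\label{lem:poly}
Suppose a closed pair $z$ of size $k<\min\{m,n\}$ has a nonconstant polynomial
invariant $\phi$. Then a program of at most $72k^5$ matrix-vector products has a
pair that meets $z$ for generic $A$.
\end{lemma}

\begin{proof}
Write $\phi=g/\ell^d$, where the form $g$ is not divisible by $\ell$.

\emph{The ordinary degree of $\phi$ is at most $2kd$.} By lemma
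\ref{lem:detect}(a), $\nabla\phi$ has rank at most $k$. The highest homogeneous
part of $\phi$ is a limit of rescalings of $\phi$, so its gradient also has rank
at most $k$. By lemma \ref{lem:closed} that part is a nonzero constant on some
leaf of size at most $2k$. This leaf contains a matrix $D$ of rank at most $2k$.
Then $\phi(\theta D)$ has the full degree of $\phi$, and (\ref{eq:degree})
applies.

\emph{Pairs along a generic affine line are dependent.} The Pl\"ucker vector of
$A+\theta uv^t$ has the form $\omega(A)+\theta\omega'(A;u,v)$. Let
$\psi(A;u,v)=g(\omega')$, the value of $g$ at the point at infinity of the line.
This is the coefficient of $\theta^d$ in $\phi(A+\theta uv^t)$. It is homogeneous
of degree $2d$ in $(u,v)$ and has degree less than $2kd$ in $A$. It is not zero,
because a generic line misses $\{g=\ell=0\}$.

The variety $B$ of lemma \ref{lem:mult} lies in $\{\ell=0\}$, so a generic line in
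a leaf meets $B$ at its point at infinity. Hence, for generic $A$, the polynomial
$\psi$ has multiplicity at least $d/(2k)$, in all its variables jointly, at the
points $(A;u,v)$ with $u\perp U(A)$ and $v\perp X(A)$.

Restrict $A$ to a generic affine line $A(\lambda)$ in $M$, whose direction need
not have rank $1$. Take generic values $\lambda_1,\dots,\lambda_J$, where
$J=8k^2(8k+1)\le72k^3$. Regard $z(A(\lambda_j))$ as a space of linear forms in
$(u,v)$, and let $I_j$ be the ideal it generates. With $\nu=\lceil d/(4k)\rceil$,
\[
\partial_\lambda^i\psi\big|_{\lambda=\lambda_j}\in I_j^{\,\nu}
\qquad(0\le i<\nu).
\]
Since $8k^2\nu\ge2kd$, Hermite interpolation at any $8k^2$ of the nodes recovers
$\psi$. So $\psi$ lies in the $\nu$th power of the sum of the corresponding
ideals. Divide the nodes into $8k+1$ such groups. If the spaces
$z(A(\lambda_j))$ were linearly independent, the groups would involve disjoint
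sets of coordinates. Every monomial of $\psi$ would then have degree at least
$(8k+1)\nu>2d$ in $(u,v)$, which is impossible.

It follows that some fixed sum $N$ of fewer than $J$ of these spaces meets
$z(A(\lambda))$ for generic $\lambda$. Choose a nonzero rational vector
$p(\lambda)\in N\cap z(A(\lambda))$, and put $q=kJ\ge\dim N$. By the Wronskian
criterion, the derivatives of $p$ of order less than $q$ at a generic $\lambda$
span all the values of $p$. Two generic points on a generic line are two generic
matrices $A_0$ and $A$. Therefore $z(A)$ meets the pair spanned by the Taylor
coefficients $X^{(j)},U^{(j)}$, $j<q$, of $X$ and $U$ along $A_0+\lambda(A-A_0)$
at $\lambda=0$. Fix the parameter $A_0$ and take it as the origin in
(\ref{eq:pi}).

\emph{The coefficients can be computed.} The function
$\sigma(\lambda A)=\sum_{j\ge1}\sigma^{(j)}\lambda^j$ satisfies
$\sigma X=\lambda AX$ and $\sigma^tU=\lambda A^tU$. Thus
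\[
\sigma^{(j)}X^{(0)}=AX^{(j-1)}-\sum_{0<i<j}\sigma^{(i)}X^{(j-i)},
\]
with a similar equation for $\sigma^{(j)t}U^{(0)}$. The two determine
$\sigma^{(j)}\in\Sigma$. Then $X^{(j)}$ and $U^{(j)}$ follow, because $X$ and $U$
are fixed rational functions of $\sigma$. So $kq\le72k^5$ products suffice to form
the required coefficients and multiply each of them by $A$ or $A^t$.
\end{proof}

\subsection{Rational problems of bounded degree}

For rational problems the linear systems are the Jacobian matrices $\cK_\sigma$
at several fixed points $\sigma$.

\begin{lemma}\label{lem:bounded}
A closed pair $z$ of size $k$ and degree at most $d$ is contained in the pair of
a program whose width is at most a constant $C_1(k,d)$.
\end{lemma}

\begin{proof}
It suffices to find a program of bounded width whose pair meets $z$. Lemma
\ref{lem:restrict} and induction on $k$ then give a program that resolves $z$.
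The entries of $X_2,U_2$ are invariants, so $k$ more products put $z$ into the
pair of that program. Put $\tau=2k^2$ and assume $k\ge1$ and $\min\{m,n\}>\tau$.

\emph{Step 1. Incident leaves.} Let $A_1$ range over the open set on which $\pi$
has a regular inverse and $z$ is regular, and let $\sigma\in\Sigma^\circ$. Write
$z(A_1)=X\oplus U$, $z(\sigma)=X_0\oplus U_0$ and $H=\sigma-A_1$. Consider the
$2ab\le\tau$ scalar equations
\begin{equation}\label{eq:incident}
U^tHX_0=0,\qquad U_0^tHX=0 .
\end{equation}
They hold on the graph $\sigma=\sigma(A_1)$. Let $I$ be an irreducible component
of their solution set that contains the graph. It has codimension at most $\tau$
and projects dominantly to both factors.

Choose generic subspaces $\cU_0\subset\C^m$ and $\cV_0\subset\C^n$ of dimension
$\tau$, over $\F$, and let $\cD=\cU_0\otimes\cV_0$. A generic fiber of
$I\to\Sigma$ has codimension at most $\tau$ in $M$. Matrices of rank $1$ span $M$,
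so $\cD$ contains a complement to the tangent space of the fiber at a generic
point. It follows that the irreducible variety
\[
\Omega=\{(A,D,\sigma):D\in\cD,\ (A+D,\sigma)\in I\}
\]
projects dominantly to $(A,\sigma)$. It also projects dominantly to $(A,D)$.

\emph{Step 2. A program for each $\sigma$.} Compute $AX_0$ and $A^tU_0$, and put
\[
\cU=\cU_0+\col\big((\sigma-A)X_0\big),\qquad
\cV=\cV_0+\col\big((\sigma-A)^tU_0\big).
\]
Write $\cK_\sigma$ as in (\ref{eq:system}). Let $F_1$ have the columns $P_iu$ and
let $F_2$ have the columns $Q_i^tv$, where $u,v$ run over spanning lists of
$\cU,\cV$. The two lists are exchanged for those $i$ with $A_i=A^t$. Solve for
all columns of $\cK_\sigma(A)^{-1}F_1$ and $\cK_\sigma(A)^{-t}F_2$. This program
has width at most $k+2k^2(\tau+k)\le7k^4$. Its pair $s_\sigma(A)$ contains
$z(\sigma)$.

Let $h=\det\cK_\sigma$, and hold $\cU,\cV,F_1,F_2$ fixed. For
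$D'\in\cU\otimes\cV$ there is a constant matrix $\hat D$ with
$\cK_\sigma(A'+\theta D')=\cK_\sigma(A')+\theta F_1\hat DF_2^t$. Hence
\begin{equation}\label{eq:update}
h(A'+\theta D')/h(A')=\det\big(I+\theta\hat DF_2^t\cK_\sigma(A')^{-1}F_1\big).
\end{equation}
An entry $f_2^t\cK_\sigma^{-1}f_1$ has the differential
$-\sum_i(P_i^ty_2)^t(dA_i)(Q_iy_1)$, where $y_1=\cK_\sigma^{-1}f_1$ and
$y_2=\cK_\sigma^{-t}f_2$. The vectors $P_i^ty_2$ and $Q_iy_1$ belong to the pair
of the program. So at any $A'$ that yields the same $\cU$ and $\cV$, a polynomial
in these entries has a gradient whose pair lies in $s_\sigma(A')$.

\emph{Step 3. At a generic point of $\Omega$, the pair $s_\sigma(A)$ meets
$z(A+D)$.} Put $A_1=A+D$. The claim is immediate if $z(A_1)$ meets $z(\sigma)$, so
assume it does not. Since $\cV_0,\cU_0$ are generic, there are matrices
$\alpha,\beta$ with columns in $\cV_0,\cU_0$, respectively, such that
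\[
\alpha^tX_0=I,\quad\alpha^tX=0,\quad U_0^t\beta=I,\quad U^t\beta=0 .
\]
Let $E=HX_0\alpha^t+\beta U_0^tH-\beta U_0^tHX_0\alpha^t$, which lies in
$\cU\otimes\cV$. By (\ref{eq:incident}),
\[
EX=0,\quad U^tE=0,\quad EX_0=HX_0,\quad U_0^tE=U_0^tH .
\]
Thus $L(A_1)\cap L(\sigma)=A+D'+T'$, where $D'=D+E\in\cU\otimes\cV$ and
$T'=T_{z(A_1)+z(\sigma)}$.

By lemma \ref{lem:two}, $h$ vanishes on this leaf. But $h(A)\ne0$, because
$(A,\sigma)$ is generic. Lemma \ref{lem:detect}(b) gives a $j$ such that
\[
\phi(A')=(\partial_{D'}^jh)(A'+D')\,/\,h(A')
\]
vanishes on $A+T'$ and has a nonzero gradient $G\perp T'$ at generic points $A'$
of $A+T'$. These points yield the same $\cU,\cV$ as $A$. Differentiating
(\ref{eq:update}) $j$ times at $\theta=1$ shows that $z_G\subset s_\sigma(A')$.

By lemma \ref{lem:detect}(a), $z_G$ contains a nonzero vector $p+p_0$ with
$p\in z(A_1)$ and $p_0\in z(\sigma)$. Now $G$ is a multiple of a gradient of
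$\partial_{D'}^jh$, so it is zero outside the trailing block. Hence $z_G$ does not
meet $z(\sigma)$, and $p\ne0$. Both $p+p_0$ and $p_0$ lie in $s_\sigma(A')$, so
$p$ does. The pair $s_\sigma$ is continuous at the generic point $A$, and letting
$A'\to A$ proves the claim.

\emph{Step 4. Removing the incidence.} Shrink $\Omega$ to a smooth open subset on
which both projections of step 1 are submersions and on which
$z(A+D)\cap s_\sigma(A)$ is regular, of constant positive dimension. Fix a generic
$A$ and an irreducible component $\Omega_A$ of its fiber. Then $\Omega_A$ projects
dominantly to $\cD$ and to $\Sigma$. Let $N$ be the span of the spaces
$z(A+D)\cap s_\sigma(A)$ over all $(D,\sigma)\in\Omega_A$.

By (\ref{eq:degree}), $z(A+D)$ is generically spanned by $k$ polynomial vectors
of degree at most $\tau d$ in $\tau^2$ variables. Therefore
\[
\dim N\le q=k\binom{\tau^2+\tau d}{\tau^2}.
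\]
Since $\Omega_A$ is irreducible, $q$ generic points of it suffice to span $N$. So
for a dense set of $(\sigma_1,\dots,\sigma_q)$,
\[
N\subset s(A)=s_{\sigma_1}(A)+\dots+s_{\sigma_q}(A).
\]
Then $s(A)$ meets $z(A+D)$ for a dense set of $D$, and hence also for $D=0$. Fix
the parameters $\sigma_j$. The $q$ programs together have width at most $7k^4q$,
and their pair meets $z$.
\end{proof}

\subsection{Rational problems of any degree}

The variety $B$ of lemma \ref{lem:mult} may have large degree. The next lemma,
proved in section \ref{sec:envelope}, places it in two hypersurfaces of bounded
degree whose normals have bounded rank. Put $\delta_k=(2k^2(k+1))^{k+1}$.

\begin{lemma}[\scshape Equations of bounded degree]\label{lem:envelope}
In lemma \ref{lem:mult} suppose $\min\{m,n\}>2k^2$, and take a chart that meets
$B$. There are coprime squarefree polynomials $h_1,h_2$ over $\F$ that vanish on
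$B$, are given by forms of degree at most $\delta_k$, and satisfy
$\operatorname{rank}\nabla h_i\le4k^2$ wherever $h_i=0$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Let $z$ be closed of size $k\ge1$, and let $\min\{m,n\}>2k^2$. Then $z$
generically meets a closed pair $z^*$ whose size and degree are bounded in terms
of $k$ alone.
\end{lemma}

\begin{proof}
Apply lemmas \ref{lem:mult} and \ref{lem:envelope} to a coordinate of $\sigma(A)$,
and work in the chart of lemma \ref{lem:envelope}. For subspaces
$\cU\subset\C^m$ and $\cV\subset\C^n$ of dimension $\tau=k+1$, defined over $\F$,
let
\[
\Phi=\spn\{\,h_i(A+D)/h_i(A):\ D\in\cU\otimes\cV,\ i=1,2\,\}.
\]
By (\ref{eq:degree}), this space of functions of $A$ has dimension at most
$2\binom{\tau^2+\tau\delta_k}{\tau^2}$. It contains $(\partial h_i)/h_i$ for every
product $\partial$ of derivatives in directions from $\cU\otimes\cV$.

The spanning functions have gradients of bounded rank. If $D$ has rank $1$, then
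\[
h_i(A+D)/h_i(A)=\prod_\nu\big(1-1/\theta_\nu(A)\big),
\]
where $\theta_\nu(A)$ are the at most $\delta_k$ roots of $h_i(A+\theta D)$. They
are generically simple because $h_i$ is squarefree. Each $\nabla\theta_\nu$ is a
multiple of $\nabla h_i(A+\theta_\nu D)$, so it has rank at most $4k^2$. For
general $D$ the quotient is a product of at most $\tau$ translates of such
quotients. Its gradient therefore has rank at most $4k^2\tau\delta_k$.

Choose a basis of $\Phi$ over $\F$ among the spanning functions, and let $z^*$ be
the sum of their gradient pairs. By lemma \ref{lem:closed}(b), $z^*$ is closed,
has degree at most $2\delta_k$, and has size at most $8k^2\tau\delta_k\dim\Phi$.

It remains to choose $\cU$ and $\cV$. Let $A$ be generic, and take generic
$u\perp U(A)$ and $v\perp X(A)$. Let $R(A')$ be the resultant of
$h_1(A'+\theta uv^t)$ and $h_2(A'+\theta uv^t)$, formed with their actual degrees
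in $\theta$ over $\C[A']$. It is not the zero polynomial, because $h_1,h_2$ are
coprime. By lemma \ref{lem:mult}(b), the line in direction $uv^t$ through a generic
point of $L(A)$ meets $B$ within the chart. So $R$ vanishes on $L(A)$.

Every matrix is within rank $k$ of $L(A)$. Hence $R$ does not vanish identically
on $L(A)+D$ for generic $D=\sum_{j=1}^ku_jv_j^t$. The spaces
\[
\cU=\spn(u,u_1,\dots,u_k),\qquad\cV=\spn(v,v_1,\dots,v_k)
\]
obtained in this way are dense among all spaces of dimension $k+1$, since every
such space contains a nonzero vector orthogonal to $U(A)$, respectively $X(A)$.
Fix the parameters $\cU,\cV$. For generic $A$ there are then $uv^t$ and $D$ in
$\cU\otimes\cV$ such that $R$ vanishes on $L(A)$ but not on $L(A)+D$.

The resultant is homogeneous, of some degree $e_i$, in the coefficients of the
$i$th polynomial. Those coefficients are derivatives of $h_i$ in the direction
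$uv^t$. So $\phi=(\partial_D^jR)/(h_1^{e_1}h_2^{e_2})$ is a polynomial in elements
of $\Phi$, and $z_{\nabla\phi}\subset z^*$. By lemma \ref{lem:detect}, $j$ can be
chosen so that $z_{\nabla\phi}$ meets $z$ at generic points of $L(A)$. As $A$
varies these points are dense in $M$.
\end{proof}

\subsection{Summary of the bounds}

\begin{theorem}[\scshape Rank and width]\label{thm:main}
There is a function $C$ with the following property. Let $f$ be a rational
function of an $m\times n$ matrix, with any number of components and with
coefficients in a field of characteristic $0$. Then, for exact evaluation at
generic matrices by programs over that field,
\[
\rk f\le\wid f\le C(\rk f).
\]
If $f$ is polynomial, then $\rk f\le\mv f\le72\,(2\rk f)^6$.
\end{theorem}

\begin{proof}
If a program evaluates $f$, then $f$ is constant on the leaves of its pair $s$.
So every $G_y$ is orthogonal to $T_s$, and lemma \ref{lem:detect}(a) gives the
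lower bounds.

By lemma \ref{lem:closed}(c), the components of $f$ are invariants of a closed
pair $z$ of size $k=2\rk f$. If $k=0$ they are constant. If
$\min\{m,n\}\le2k^2$, read all of $A$. Otherwise lemma \ref{lem:reduce} gives a
closed pair $z^*$ of bounded size and degree that meets $z$, and lemma
\ref{lem:bounded} gives a program of bounded width whose pair contains $z^*$.
Lemma \ref{lem:restrict} replaces $z$ by a closed pair of smaller size. After at
most $k$ such rounds $z$ is resolved.

For polynomial $f$, stop when all components are constant, and read all of $A$
when $\min\{m,n\}\le k$. Otherwise apply lemma \ref{lem:poly} to a nonconstant
component and then apply lemma \ref{lem:restrict}, which keeps the components
polynomial. There are at most $k$ rounds, each of at most $72k^5$ products.
\end{proof}

\begin{corollary}[\scshape Condition numbers]
For a family of real rational problems, of any dimensions and degrees, the
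following are equivalent.
\begin{enumerate}
\item[(a)] There is a constant $\gamma$ with $\chi_2\le\gamma\chi_{\rm F}$ for all
problems in the family, all matrices in their domains, and all weights.
\item[(b)] The problems are evaluated by programs of uniformly bounded width.
\end{enumerate}
For polynomial problems, the programs in (b) may be taken to consist of
matrix-vector products.
\end{corollary}

\begin{proof}
The factor in (\ref{eq:ratio}) is sharp, so (a) says that the ranks are bounded.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Algebraic problems}

The theorem extends to closed formulas with a bounded number of radicals of
bounded order, and more generally to problems of bounded algebraic degree.

\begin{corollary}\label{cor:alg}
Let the components of an algebraic problem $f$ generate an extension of degree
$e$ of $\F(A)$, and let $\rk f\le\rho$. Then $f$ can be obtained from a program of
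width at most $C(e\rho)$ by solving one polynomial equation of degree at most $e$
for each component. Here $C$ is taken nondecreasing.
\end{corollary}

\begin{proof}
The rank condition is an algebraic identity, so it holds for each of the $e$
conjugates $f^{(\nu)}$ of $f$. The coefficients of the polynomials
$\prod_\nu(\lambda-f_i^{(\nu)})$ form a rational problem. The gradient of any
linear combination of them is a sum of $e$ matrices of rank at most $\rho$, one
for each conjugate. Apply theorem \ref{thm:main}.
\end{proof}

The dependence on $e$ cannot be removed. A simple eigenvalue of an $n\times n$
matrix has rank $1$. If it is algebraic over the field $\F_s$ of a program, then
so are its conjugates, and hence so is $\tr A$. The trace is then constant on the
leaves of $s$. Its gradient is the identity matrix, so the width is at least $n$.

\subsection{Products do not suffice for rational problems}

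For square $A$ and $b\ne0$, the problem $x=A^{-1}b$ has rank $1$ and width $1$,
but it needs $n$ products. To see this, suppose fewer are used, with pair
$X\oplus U$. Constancy of $x$ on the leaves forces $x\in X$, that is,
$b\in\col(AX)$. Let $Ap$ be the first product after which $b$ lies in the span of
the products with $A$, and let $X'\oplus U'$ be the pair before it. Given the
earlier products, $Ap$ is generic in an affine space of dimension $n-\dim U'$.
Yet it lies in the span of $b$ and $AX'$. So $\dim X'+\dim U'+1\ge n$, a
contradiction.

\subsection{Size of the bounds}

The size of $z^*$ in lemma \ref{lem:reduce} is at most $\exp O(k^4)$. The count in
lemma \ref{lem:bounded} then gives $C(\rho)\le\exp\exp O(\rho^4)$. Neither this
bound nor the exponent $6$ in (\ref{eq:poly}) is claimed to be sharp, and it is
left open whether $C$ can be a polynomial. The theorem counts only the uses of
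$A$, in exact arithmetic. It does not bound the cost of the rational operations
between the systems, and it makes no claim about numerical stability.

\section{Multiplicities on the Grassmannian}\label{sec:geom}

\subsection{Introduction}

This section proves lemmas \ref{lem:mult} and \ref{lem:envelope}. Three further
standard facts are used; see \citet{Fulton1998} for the first two.
\begin{enumerate}
\item The canonical bundle of a Grassmannian of positive dimension, consisting of
subspaces of $\C^N$, has degree $-N$ on a line.
\item Let $c$ polynomials in $c$ variables have degree at most $e$. The
intersection multiplicities at their isolated common zeros sum to at most $e^c$.
If each polynomial vanishes to order at least $\nu$ at such a zero, then the
intersection multiplicity there is at least $\nu^c$.
\item For a morphism $p$ of algebraic sets, the local dimension at $w$ of the
fiber $p^{-1}(p(w))$ is upper semicontinuous in $w$. This is Chevalley's theorem.
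\end{enumerate}

\subsection{A subvariety of high multiplicity}\label{sec:mult}

\begin{proof}[Proof of lemma \ref{lem:mult}]
Let $\cX\to\Sigma^\circ$ be the smooth bundle whose fiber over $\sigma$ is the
closure of $L(\sigma)$ in $\Gr$. The map (\ref{eq:pi}) extends to a birational
morphism $\pi:\cX\to\Gr$. For a prime divisor $\cE$ of $\cX$ over $\F$, let
$a_\cE$ be the order of the Jacobian of $\pi$ along $\cE$, let $m_\cE$ be the order
of $g_1\circ\pi$, and let $n_\cE\ge0$ be the degree of $\cE$ on a generic line in
a generic fiber.

The fibers are Grassmannians in spaces of dimension $m+n-k$, and their normal
bundles are trivial. By fact 1 the divisor of the Jacobian has degree
$(m+n)-(m+n-k)$ on the line. Thus
\[
\sum_\cE a_\cE n_\cE=k,\qquad\sum_\cE m_\cE n_\cE=d .
\]
Consider the divisors with $m_\cE n_\cE>0$. Each dominates $\Sigma^\circ$. Since
$(g_1/g_2)\circ\pi$ is a function of $\sigma$ alone, $g_2\circ\pi$ also has order
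$m_\cE$ along it. So $\pi(\cE)$ lies in $\{g_1=g_2=0\}$, which has codimension
$2$, and therefore $a_\cE\ge1$. Summing over these divisors gives
$\sum(a_\cE+1)n_\cE\le2k$. One of them must satisfy
\begin{equation}\label{eq:NF}
m_\cE/(a_\cE+1)\ge d/(2k).
\end{equation}

Let $B$ be the closure of its image. The corank of $d\pi$ at a generic point of
$\cE$ is at most $a_\cE\le k$, so $B$ has codimension at most $k+1$.

Take a chart that meets $B$. By Cramer's rule, a partial derivative in the chart
pulls back to a vector field with a pole of order at most $a_\cE$ along $\cE$. It
lowers the order of a function along $\cE$ by at most $a_\cE+1$. By
(\ref{eq:NF}), all derivatives of $g_1$ and $g_2$ of order less than $d/(2k)$
vanish on $B$. This proves (a).

The points of $\cE$ that map outside a dense open subset of $B$ form a set of
codimension at least $2$ in $\cX$. A generic line in a generic fiber misses that
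set, and it meets $\cE$ because $n_\cE>0$. This proves (b).
\end{proof}

\subsection{Equations of bounded degree}\label{sec:envelope}

\begin{proof}[Proof of lemma \ref{lem:envelope}]
Work in the given chart. Replace $g_1,g_2$ by two generic linear combinations,
which are squarefree by Bertini's theorem. Their quotient is still an invariant,
so its gradient has rank at most $k$. Consequently $\nabla g_i$ has rank at most
$k$ wherever $g_i=0$.

\emph{Step 1. A variety $Y\supset B$ of bounded degree.} Put
$\nu=\lceil d/(2k^2)\rceil-1$. Let $Z_j$ be the set where all partial derivatives
of $g_1,g_2$ of order at most $j\nu$ vanish. Since $k\nu<d/(2k)$, the set $Z_k$
contains $B$. Choose components $Y_j$ of $Z_j$, irreducible over $\F$, with
\[
B\subset Y_k\subset\dots\subset Y_0 .
\]
These $k+1$ varieties have codimensions in $\{2,\dots,k+1\}$. So $Y_j=Y_{j+1}$ for
some $j$. Call this variety $Y$ and its codimension $c$. The polynomials that
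define $Z_j$ vanish to order at least $\nu+1$ on $Y$.

Let $D_1,\dots,D_c$ be generic matrices of rank $1$, and let $A$ be generic. The
points of $Y$ in the plane $A+\spn(D_1,\dots,D_c)$ are isolated points of the
intersection of $Z_j$ with that plane. By (\ref{eq:degree}), the polynomials
defining $Z_j$ have degree at most $cd$ on the plane. Fact 2, applied to $c$
generic linear combinations of them, bounds the number of these points by
\begin{equation}\label{eq:count}
\big(cd/(\nu+1)\big)^c\le(2k^2c)^c\le\delta_k .
\end{equation}

\emph{Step 2. $Y$ is covered by leaves of size $2ck$.} Let $Y'$ be a component of
$Y$ over $\C$. Choose finitely many generic directions $E\in M$, so many that no
nonzero homogeneous polynomial of degree at most the ordinary degrees of
$g_1,g_2$ vanishes at all of them. Each $g_i(A+\theta E)$ has a constant leading
coefficient in $\theta$. Adjoining the roots of all these polynomials to $\C[A]$
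gives an irreducible variety $S_0$ with a finite surjection $p:S_0\to M$. The
roots are regular functions on $S_0$. Near a generic point each is a holomorphic
function of $A$ whose gradient is a multiple of $\nabla g_i$ at a zero of $g_i$,
and so has rank at most $k$.

The multiplicity of $g_i$ at $p(w)$ exceeds $j\nu$ exactly when, for every chosen
$E$, more than $j\nu$ of the roots of $g_i(A+\theta E)$ vanish at $w$. Hence
$p^{-1}(Z_j)$ is a finite union of common zero sets of collections of roots. A
component of it that maps onto $Y'$ is a component of one such zero set. Cutting
by one root at a time gives a chain of irreducible varieties
\[
S_0\supset S_1\supset\dots\supset S_c,\qquad p(S_c)=Y',
\]
and roots $\theta_1,\dots,\theta_c$, where $S_l$ is a component of
$S_{l-1}\cap\{\theta_l=0\}$.

Let $\zeta$ range over the compact variety of pairs with $\dim X=\dim U=ck$. Such
pairs exist because $ck\le2k^2<\min\{m,n\}$. Say that $w\in S_l$ is \emph{ruled in
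$S_l$} if, for some $\zeta$, the set
\begin{equation}\label{eq:ruled}
\{w'\in S_l:\ p(w')\in p(w)+T_\zeta,\ \ \theta_i(w')=\theta_i(w)
\text{ for }i=1,\dots,c\}
\end{equation}
has local dimension at least $\dim T_\zeta$ at $w$. By fact 3 and compactness, the
ruled points form a closed algebraic subset of $S_l$.

A generic point of $S_0$ is ruled, by lemma \ref{lem:closed}(a): take any $\zeta$
that contains the gradient pairs of $\theta_1,\dots,\theta_c$. So every point of
$S_0$ is ruled. Suppose every point of $S_{l-1}$ is ruled in $S_{l-1}$. A generic
$w\in S_l$ lies on no other component of $S_{l-1}\cap\{\theta_l=0\}$. The set
(\ref{eq:ruled}) for $S_{l-1}$ therefore lies in $S_l$ near $w$, and $w$ is ruled
in $S_l$. By closedness every point of $S_l$ is.

So every $w\in S_c$ is ruled in $S_c$. Since $p$ is finite, $Y'$ meets the leaf
$p(w)+T_\zeta$ in a set of full dimension, and hence contains it.

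\emph{Step 3. The two equations.} Fix generic $D_1,\dots,D_c$ of rank $1$ over
$\F$. They span a complement to the tangent space at a generic point of each
complex component of $Y$. For $i=1,2$ the closure of $Y+\spn\{D_l:l\ne i\}$ is
therefore a hypersurface, irreducible over $\F$. Let $h_i$ be its reduced
equation. It vanishes on $B$.

The two hypersurfaces differ. Otherwise they would be invariant under all the
$D_l$ and would contain the dense set $Y+\spn(D_1,\dots,D_c)$. So $h_1$ and $h_2$
are coprime.

The points of $\{h_i=0\}$ on a generic line $A+\theta uv^t$ come from points of
$Y$ in the plane through $A$ spanned by $uv^t$ and the $D_l$ with $l\ne i$. By
(\ref{eq:count}) there are at most $\delta_k$ of them. So $h_i$ is given by a form
of degree at most $\delta_k$.

Finally, by step 2 a dense subset of $\{h_i=0\}$ is covered by leaves of size
$2ck\le4k^2$ on which $h_i$ vanishes. Lemma \ref{lem:detect}(a) bounds the rank of
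$\nabla h_i$ by $4k^2$ on that subset, and hence on the whole hypersurface.
\end{proof}

\end{document}
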